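\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\bf Flavor Symmetry Breaking Implies Random Matrix Statistics\\
in Lattice QCD$_3$ with an Even Number $N_f\ge4$ of Flavors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
\medskip

We study three-dimensional $SU(N_c)$ lattice gauge theory, $N_c\ge3$, with an even number $N_f\ge4$ of massless flavors, at fixed coupling and large volume. We assume that $U(N_f)$ breaks to $U(N_f/2)\times U(N_f/2)$, in the sense that correlators of volume averages of local operators tend to their average over a single orbit of vacua. We prove that the microscopic Dirac spectrum then converges, with all its correlation functions, to that of the Hermitian random matrix model of Verbaarschot and Zahed. This holds for every parity invariant gauge action of finite range, and for symmetric difference Dirac operators that contain one-link and two-link hopping. For other operators, including the overlap operator, it holds provided one four-quark condensate is nonzero. No ghost quarks, replicas or added randomness are used. The symmetry breaking itself is assumed, not proved.

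\bigskip\bigskip

A quark condensate requires the eigenvalues of the Dirac operator to accumulate at the origin, with a spacing of the order of the inverse volume $1/V$ \cite{BC}. For quark masses on that scale the partition function reduces to an integral over the vacua, and its expansion gives sum rules for the inverse eigenvalues \cite{GL}. Random matrices obey the same sum rules \cite{SV}. For three dimensions, Verbaarschot and Zahed \cite{VZ} made a much stronger conjecture. If flavor symmetry is spontaneously broken, the whole spectrum on the scale $1/V$ should be that of a Hermitian random matrix weighted by the $N_f$-th power of its determinant.

The predicted correlations \cite{NS} are independent of the choice of an invariant matrix ensemble \cite{ADMN}, and they have been compared with quenched simulations \cite{DHKM}. The difficulty is to obtain them from the gauge theory. Correlators of physical quarks are polynomials in the Dirac operator, whereas spectral correlations involve its resolvent, and the partition function alone does not determine them \cite{HV}. The field theoretic derivations therefore add bosonic ghost quarks and postulate that a graded flavor symmetry is broken as well \cite{OTV,Sz,BA}. That postulate is an additional assumption about the spectrum one wants to compute. On the mathematical side, the local statistics of random matrices have recently been characterized by their loop equations \cite{BH,Ri}. To verify such equations, or to prove universality by comparison, one normally starts from a local law for the resolvent. For a three-dimensional lattice operator this has been achieved with independent disorder that tends to zero with the volume \cite{YY}. We know of no local law for an interacting gauge field.

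In this letter we show that symmetry breaking for the physical quarks is enough. Chalker, Lerner and Smith \cite{CLS} observed that spectral statistics are governed by the covariance of the level velocities under local changes of the disorder. In a gauge theory this covariance is a four-quark operator, and the unbroken symmetry fixes its value on the vacuum manifold. With four flavors, the mean square deviation from that value is again a correlator of physical quarks. The symmetry relation therefore holds configuration by configuration, and can be used inside averages that contain inverse determinants. The Schwinger--Dyson equations of the link variables then close, and we solve them.

Consider a periodic lattice with $V=L^3$ sites and link variables $U_\mu(x)\in SU(N_c)$. Let $\partial_\ell$ be an orthonormal basis of left invariant derivatives, where $\ell$ labels a link and a generator, and write $\nabla=(\partial_\ell)$. The gauge action $S$ is the sum of the translates of a fixed smooth, real, gauge invariant function of finitely many links. We take it to be invariant under parity, $x\to-x$. Wilson's action at any coupling is an example. The quarks are two-component spinors, with the Hermitian Dirac operator
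\begin{equation}
D=\sum_{\mu=1}^3\gamma_\mu\sum_{k=1}^R c_k\,\frac{T_\mu^k-T_\mu^{-k}}{2i},
\qquad (T_\mu\psi)_x=U_\mu(x)\psi_{x+\hat\mu}.
\label{D}
\end{equation}
The $\gamma_\mu$ are the Pauli matrices, $R\ge2$, and the $c_k$ are real with $c_1c_2c_R\ne0$. The usual improved derivative has $c_1=4/3$ and $c_2=-1/6$. The two-link term removes the accidental chiral symmetry of the naive operator. Parity maps $D$ to $-D$, so the symmetries are those of \cite{VZ}.

Most of the proof does not use the form (\ref{D}), and we set it up more generally. Let $D$ and $M$ be matrices and $\eta\ne0$ a scalar, defined up to a sign, all smooth in $U$ near the support of a smooth weight $e^{-S}$. Put
\[
\Delta(z)=\eta\det(D-zM/V).
\]
We require that $\Delta$ is a real polynomial with no zeros off the real axis, and that $\Delta(0)\ne0$ for almost every $U$. We also require that parity, which is an isometry of the link space, preserves $S$ and maps $\Delta(z)$ to $\pm\Delta(-z)$. The zeros of $\Delta$ are denoted by $\zeta_k$.

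For a Hermitian operator with eigenvalues $\lambda_k$ we take $M=\eta=1$, so that $\zeta_k=V\lambda_k$. The overlap operator \cite{KN} is $D=1+{\cal V}$, with a unitary matrix ${\cal V}$ that parity maps to ${\cal V}^\dagger$. It is smooth when $e^{-S}$ is supported on admissible fields \cite{HJL}. In that case we take $M=i(1-{\cal V})$ and $\eta=(\det{\cal V})^{-1/2}$, and an eigenvalue $e^{i\theta}$ of ${\cal V}$ gives $\zeta=V\cot(\theta/2)$.

Throughout, $N_f=2n$, and $\E$ is the average with the positive weight $e^{-S}\Delta(0)^{N_f}dU$. For a matrix $A$ let $[A]^{ab}=\bar q^aAq^b$, where $a,b$ are flavor indices. The average over links and quarks with the weight $e^{-S}\eta^{N_f}\exp\sum_a[D]^{aa}$ is denoted by $\langle\cdot\rangle$. The order parameter is $Q=[M]/V$. We have absorbed the usual factor $i$ of the quark action in $\bar q$, so the vacuum value of $Q$ is imaginary.

A local operator is a gauge invariant polynomial in the quark fields near a site, with coefficients that depend smoothly on the nearby links. Such operators form tensor multiplets of $U(N_f)$. We write $O=V^{-1}\sum_xO_x$ for the volume average of a multiplet, and $I={\rm diag}({\bf 1}_n,-{\bf 1}_n)$. The hypothesis of spontaneous symmetry breaking is the following.

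\stmt{Hypothesis (S).}
{\it There are a number $\Sigma>0$ and, for every multiplet $O$, a vacuum value $\omega(O)$ invariant under $U(n)\times U(n)$, with $\omega(Q)=i\Sigma I$, such that
\begin{multline}
\lim_{V\to\infty}\Big\langle P(O_1,\dots,O_k)\,e^{-\sum_az_aQ^{aa}}\Big\rangle\\
=\int_{U(N_f)}du\;P\big(u\cdot\omega(O_1),\dots,u\cdot\omega(O_k)\big)\,
e^{-i\Sigma\sum_az_a(uIu^\dagger)^{aa}}
\label{S}
\end{multline}
for every polynomial $P$ in the components and all complex $z_a$.}
\medskip

In words, the vacuum is unique up to flavor rotations, and volume averages do not fluctuate within one vacuum. The sources $z_a$ correspond to quark masses $-iz_a/V$. This is the picture behind the finite volume partition functions of \cite{GL,VZ}. It says more than $\Sigma>0$, but it refers to the $N_f$ physical quarks only.

The prediction of the matrix model is the determinantal point process with kernel
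\begin{equation}
K(x,y)=\frac{xy}{\pi}\,\frac{j_n(x)j_{n-1}(y)-j_{n-1}(x)j_n(y)}{x-y},
\label{K}
\end{equation}
where $j_n$ is the spherical Bessel function. For $x>0$ its diagonal is
\[
K(x,x)=\frac x4\Big[J_{n-\frac12}^2-J_{n+\frac12}J_{n-\frac32}
+J_{n+\frac12}^2-J_{n+\frac32}J_{n-\frac12}\Big](x),
\]
the microscopic spectral density of \cite{VZ}.

\stmt{Theorem 1.}
{\it Let $N_c\ge3$, let $N_f\ge4$ be even, and take the operator (\ref{D}) with a parity invariant gauge action of finite range. Assume (S). Then, as $V\to\infty$, the points $\Sigma V\lambda_k$ converge in distribution to the determinantal process with kernel (\ref{K}). Every $p$-point correlation function converges to $\det[K(x_i,x_j)]_{i,j\le p}$ when integrated against a continuous function of compact support.}
\medskip

To state the general version we need the quark current and two averages built from it,
\begin{gather*}
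{\cal J}_\ell^{ab}=[\partial_\ell D]^{ab}+\delta^{ab}\partial_\ell\log\eta,\\
B^{ab}=\frac1V\sum_\ell\big(\partial_\ell{\cal J}_\ell^{ab}-(\partial_\ell S){\cal J}_\ell^{ab}\big),\qquad
C^{ab,cd}=\frac1V\sum_\ell{\cal J}_\ell^{ab}{\cal J}_\ell^{cd}.
\end{gather*}
Every invariant tensor of $U(n)\times U(n)$ is a combination of products of the projectors $(1\pm I)/2$. Moreover, $C$ is symmetric under the exchange of its two index pairs. On the orbit of vacua we therefore have $B=b_0+b_1Q$ and
\begin{align}
C^{ab,cd}={}&\alpha_0\delta^{ab}\delta^{cd}+\alpha_1(Q^{ab}\delta^{cd}+\delta^{ab}Q^{cd})+\alpha\,Q^{ab}Q^{cd}\nonumber\\
&-\kappa_0\delta^{ad}\delta^{cb}-\kappa_1(Q^{ad}\delta^{cb}+\delta^{ad}Q^{cb})-\kappa\,Q^{ad}Q^{cb},
\label{C}
\end{align}
with constant coefficients, which we allow to be complex. In the Gaussian matrix model only the last term is present, and (\ref{C}) is an exact Fierz identity.

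\stmt{Theorem 2.}
{\it In the general setting, let $N_f\ge4$ be even. Assume (S) for $Q$, $B$ and $C$ and, if $M$ depends on $U$, for the averages obtained from $B$ and $C$ by replacing one or both currents by $[\partial_\ell M]$. If $\kappa\ne0$, the conclusions of Theorem 1 hold for the points $\Sigma\zeta_k$.}
\medskip

We first prove Theorem 2. Afterwards we show that $\kappa$ cannot vanish for the operator (\ref{D}), which gives Theorem 1.

We begin with the partition function and the sum rules. Define
\[
\xi(z)=\frac{\Delta(z)}{\Delta(0)}=\prod_k\Big(1-\frac z{\zeta_k}\Big),\qquad
s(z)=-\frac{\xi'(z)}{\xi(z)}=\sum_k\frac1{\zeta_k-z},
\]
and abbreviate $s_0=s(0)$ and $s_0'=s'(0)=\sum_k\zeta_k^{-2}$. The divided differences of $s$ are
\begin{equation}
s[z_0,\dots,z_p]=\sum_k\prod_{i=0}^p\frac1{\zeta_k-z_i},\qquad p\ge1 .
\label{dd}
\end{equation}
For imaginary $z$ and $w$,
\begin{equation}
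|\xi(z)|\ge1,\qquad |s[z,w]|\le s_0' .
\label{bd}
\end{equation}

Fix $U$, give the flavors 1 and 2 the sources $z$ and $w$, and integrate them out. With no insertion this produces $\Delta(z)\Delta(w)$. By Wick's theorem and the resolvent identity, the insertions $Q^{11}$, $Q^{22}$, $Q^{11}Q^{22}$ and $Q^{12}Q^{21}$ multiply the result by $s(z)$, $s(w)$, $s(z)s(w)$ and $-s[z,w]$, respectively. Hence (\ref{S}) contains the finite volume partition function of \cite{VZ},
\begin{equation}
\E\prod_{a=1}^{N_f}\xi(z_a)\to\int du\;e^{-i\Sigma\sum_az_a(uIu^\dagger)^{aa}},
\label{Z}
\end{equation}
and its sum rules
\begin{equation}
\E s_0^2\to\frac{\Sigma^2}{N_f^2-1},\qquad
\E s_0'\to\frac{N_f\Sigma^2}{N_f^2-1}.
\label{sr}
\end{equation}
Using four flavors, we also see that $\E(s_0')^2$ is bounded in $V$, and so is $\E|s(z)|^4\le\E|\xi'(z)|^4$ for each imaginary $z$.

Since $|\xi(z)|\le\exp(|s_0||z|+s_0'|z|^2/2)$, the laws of $\xi$ are tight in the space of entire functions. We pass to a convergent subsequence, and use the same symbols for the limit. The limiting function has only real zeros, and $\xi(0)=1$. It satisfies (\ref{bd}), and it has $s(z)\in L^4$ for imaginary $z$ and $s_0'\in L^2$. By uniform integrability the sum rules (\ref{sr}) hold for it exactly.

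By (\ref{Z}) and Fatou's lemma, the limit obeys
\begin{equation}
\E|\xi(x+iy)|^2\le e^{2\Sigma|y|}.
\label{type}
\end{equation}
Thus $\int|\xi(z)|^2e^{-2\Sigma|\im z|}(1+|z|)^{-3}d^2z$ and $\int\xi(x)^2(1+x^2)^{-1}dx$ are finite almost surely. By the mean value inequality, the first shows that $\xi$ has exponential type at most $\Sigma$. Hadamard's theorem gives
\begin{equation}
\xi(z)=e^{-s_0z}\prod_k(1-z/\zeta_k)\,e^{z/\zeta_k},
\label{had}
\end{equation}
so (\ref{dd}) remains valid. The second shows that $\xi$ belongs to the Cartwright class. For such a function with real zeros, $\log|\xi(t)|/(1+t^2)$ is integrable, and for $y>0$ one has \cite{Le}
\[
\log|\xi(x+iy)|=\sigma y+\frac y\pi\int\frac{\log|\xi(t)|\,dt}{(t-x)^2+y^2}.
\]
Here $\sigma$ is random and $0\le\sigma\le\Sigma$. At $x=0$ the gradient of the last term tends to zero as $y\to\infty$, by dominated convergence. Hence, almost surely,
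\begin{equation}
s(iy)\to i\sigma\qquad(y\to\infty).
\label{as}
\end{equation}

We shall also need that the number of zeros of the limit is not almost surely bounded by a constant $m$. Otherwise $|\xi(iy)|\le y^m|\xi(i)|$ for $y\ge1$. But (\ref{Z}) and uniform integrability give $\E\xi(iy)=\int du\exp\big(\Sigma y(uIu^\dagger)^{11}\big)$, which grows exponentially. Nothing so far depends on the value of $\kappa$.

We now return to finite volume and turn the relation (\ref{C}) into a statement about individual gauge fields. Let
\[
\Gamma(z,w)=\frac1V\nabla\log\Delta(z)\cdot\nabla\log\Delta(w),\qquad
{\cal L}=\frac1V\big(\nabla^2-\nabla S\cdot\nabla\big).
\]

\stmt{Lemma 1.}
{\it There is a constant $c$ such that, for all imaginary $z$ and $w$, the random variables
\begin{gather}
\Gamma(z,w)-\alpha_0-\alpha\,s(z)s(w)-\kappa\,s[z,w],\label{L1}\\
{\cal L}\log\Delta(z)-c+\kappa\,s(z)^2+\alpha\,s'(z)\label{L2}
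\end{gather}
tend to zero in mean square as $V\to\infty$.}

\stmt{Proof.}
Suppose first that $M$ is constant. Let $Y$ be the operator $C$ minus the right side of (\ref{C}). It is a polynomial in $C$ and $Q$ that vanishes on the orbit of vacua. Differentiating the integrand of flavor $a$ inserts ${\cal J}_\ell^{aa}$. Integrating out the flavors 1 and 2 with the insertion $Y^{11,22}$ therefore produces $\Delta(z)\Delta(w){\cal Y}$, where
\[
{\cal Y}=\Gamma(z,w)-\alpha_0-\alpha_1\big(s(z)+s(w)\big)-\alpha\,s(z)s(w)-\kappa\,s[z,w].
\]
Let $\tilde Y$ be defined like $Y$ with complex conjugate coefficients. Since $\Delta$ is real, the flavors 3 and 4, with sources $\bar z,\bar w$ and insertion $\tilde Y^{33,44}$, produce the complex conjugate of $\Delta(z)\Delta(w){\cal Y}$. Hence
\begin{equation}
\E\big|\xi(z)\xi(w){\cal Y}\big|^2
=\Big\langle Y^{11,22}\,\tilde Y^{33,44}\,e^{-zQ^{11}-wQ^{22}-\bar zQ^{33}-\bar wQ^{44}}\Big\rangle .
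\label{key}
\end{equation}
The right side tends to zero by (S). By (\ref{bd}), $\E|{\cal Y}|^2\to0$.

Parity preserves the measure. It maps $\Gamma(-z,-w)$ to $\Gamma(z,w)$, $s(-z)$ to $-s(z)$ and $s[-z,-w]$ to $s[z,w]$. The same conclusion therefore holds with $-\alpha_1$ in place of $\alpha_1$, and the average of the two statements is (\ref{L1}).

Next, the insertion $B^{11}+C^{11,11}$ in flavor 1 produces ${\cal L}\Delta(z)$. On the orbit it is a quadratic polynomial in $Q^{11}$ with leading coefficient $\alpha-\kappa$. The insertion $(Q^{11})^2$ produces $\Delta''=(s^2-s')\Delta$. The same argument, with parity removing the linear term, shows that ${\cal L}\Delta/\Delta-(\alpha-\kappa)(s^2-s')$ tends to a constant in mean square. Since ${\cal L}\log\Delta(z)={\cal L}\Delta(z)/\Delta(z)-\Gamma(z,z)$, we obtain (\ref{L2}).

If $M$ depends on $U$, a derivative inserts ${\cal J}_\ell^{aa}-z_a[\partial_\ell M]^{aa}/V$. The extra terms are the additional averages of Theorem 2, multiplied by $1/V$ or $1/V^2$. Their contribution to correlators such as (\ref{key}) tends to zero by (S). \hfill$\Box$
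\medskip

We can now derive the Schwinger--Dyson equations. From here on $z$ and $w$ are imaginary and $z\ne0$. A test function $F$ is a bounded $C^1$ function, with bounded gradient, of the real and imaginary parts of finitely many of the variables $\log\xi(w)$ and $s(w)$. The logarithm is continued from $0$ along the imaginary axis, and complex conjugation of either variable amounts to $w\to-w$. Let $\W_z$ and $\T$ be the derivations that move each zero with velocity $1/(\zeta_k-z)$ and $1$, respectively. They act on test functions by the chain rule, with
\begin{align*}
\W_z\log\xi(w)&=s[z,w]-s[z,0], & \W_zs(w)&=-s[z,w,w],\\
\T\log\xi(w)&=s(w)-s_0, & \T s(w)&=-s'(w).
\end{align*}
Each of these four expressions is at most a constant times $s_0'$ in modulus.

Let $F$ depend on the $\log\xi(w)$ only. At finite volume $|\nabla F|\le{\rm const}/|\Delta(0)|$, so $\Delta(0)^{N_f}F$ is continuously differentiable in $U$. The divergence of $e^{-S}\Delta(0)^{N_f}F\,\nabla\log\Delta(z)$ integrates to zero, which gives
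\[
\E\Big[\frac1V\nabla\log\Delta(z)\cdot\nabla F+\big({\cal L}\log\Delta(z)+N_f\Gamma(z,0)\big)F\Big]=0 .
\]
The first term is a combination of the differences $\Gamma(z,w)-\Gamma(z,0)$ with bounded coefficients. We substitute Lemma 1 in all terms. What remains is a continuous function of $\xi$ that is bounded in $L^2$, so we may pass to the limit. With $c'=c+N_f\alpha_0$, the limiting law satisfies
\begin{multline*}
\E\Big[\kappa\W_zF+\alpha s(z)\T F\\
+\big(c'-\kappa s(z)^2-\alpha s'(z)+N_f\alpha s(z)s_0+N_f\kappa s[z,0]\big)F\Big]=0 .
\end{multline*}
Approximating $s(w)$ by difference quotients of $\log\xi$ extends this to all test functions, by dominated convergence. For $F=1$ and $z\to0$, the sum rules (\ref{sr}) give $c'=-\kappa\Sigma^2$. In terms of
\[
\Theta_z=s(z)^2+\Sigma^2-N_fs[z,0],
\]
the equation becomes
\begin{equation}
\kappa\,\E\big[\W_zF-\Theta_zF\big]+\alpha\,\E\big[(\T+N_fs_0)\big(s(z)F\big)\big]=0 .
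\label{SD}
\end{equation}
The first term is the loop equation of the matrix model. The second describes a rigid motion of the whole spectrum, and its coefficient depends on the gauge theory. We show that the two terms vanish separately.

\stmt{Lemma 2.}
{\it If $\kappa\ne0$, then for every test function $F$,}
\begin{gather}
\E[\W_zF]=\E[\Theta_zF],\label{W}\\
\E[\T F+N_fs_0F]=0.\label{T}
\end{gather}

\stmt{Proof.}
Write $s(iy)=p+iv$ for $y\ge1$. Then
\[
yv=\sum_k\frac{y^2}{\zeta_k^2+y^2}\le\log|\xi(iy)|^2,\qquad |s'(iy)|\le\frac vy .
\]
By (\ref{type}) and Jensen's inequality, $\E e^v\le e^{2\Sigma}$. Together with (\ref{as}), this shows that $v\to\sigma$ in $L^2$. Put $F=1$ in (\ref{SD}) and average over $z=\pm iy$. The result is
\[
\E p^2-\E v^2+\Sigma^2=\frac{N_f\alpha}\kappa\,\E[s_0p]+O(1/y).
\]
So $p$ is bounded in $L^2$. It tends to zero almost surely, and therefore $\E[s_0p]\to0$. It follows that $\E p^2\to\E\sigma^2-\Sigma^2$. Since $\sigma\le\Sigma$, we conclude that $\sigma=\Sigma$ almost surely and that
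\begin{equation}
s(iy)\to i\Sigma\quad\hbox{in }L^2 .
\label{lln}
\end{equation}

Now let $z=iy$ and $y\to\infty$ in (\ref{SD}). Then $\Theta_z$, $\W_zF$ and $s'(z)$ tend to zero in $L^1$, and we are left with $\alpha\,\E[\T F+N_fs_0F]=0$. If $\alpha\ne0$, this is (\ref{T}). By a smooth cutoff, (\ref{T}) then also holds for $s(z)F$, and (\ref{SD}) reduces to (\ref{W}).

If $\alpha=0$, then (\ref{W}) is immediate and it remains to deduce (\ref{T}). Since $s(w)\in L^4$ and $s_0'\in L^2$, a cutoff extends (\ref{W}) to $F=s_0$ and to $F=\Theta_w$ with $w\ne0$. This gives
\begin{align*}
\E[\Theta_zs_0]&=-\E\,s[z,0,0],\\
\E[\Theta_z\Theta_w]&=\E\big[-2s(w)s[z,w,w]+N_fs[z,w,w,0]+N_fs[z,w,0,0]\big].
\end{align*}
The choice $F=1$ shows that $\E\Theta_z$ vanishes identically. Its divided difference at the nodes $z,w,w$ is
\[
\E\big[2s(w)s[z,w,w]+s[z,w]^2-N_fs[z,w,w,0]\big]=0 .
\]
Adding the last two equations, we find
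\begin{equation}
\E[\Theta_z\Theta_w]=\E\big[s[z,w]^2+N_fs[z,w,0,0]\big].
\label{boch}
\end{equation}

For $|z|,|w|\ge1$ we have $\E|s[z,w]|^2\le{\rm const}\,(|z|+|w|)^{-2}$. If $|z-w|\ge(|z|+|w|)/3$, this follows because $s$ is bounded in $L^2$. Otherwise $|z|$ and $|w|$ differ by at most a factor 2, and we use $|s[z,w]|^2\le|\im s(z)\im s(w)|/|zw|$.

Let $d\nu=dy/(y\log\Lambda)$ on the interval $[\Lambda,\Lambda^2]$, and put
\[
\Theta=\int y\,\frac{\Theta_{iy}-\Theta_{-iy}}{2i}\,d\nu,\qquad
\varphi(\zeta)=\int\frac{y^2}{\zeta^2+y^2}\,d\nu .
\]
The variable $\Theta$ is real. The same combination of the $\W_z$ moves the zeros with velocity $\varphi$, where $0\le\varphi\le1$ and $\varphi\to1$ as $\Lambda\to\infty$. Because $\iint yy'(y+y')^{-2}d\nu\,d\nu'\le1/\log\Lambda$, we obtain from (\ref{boch})
\[
\E\Theta^2\le N_f\E s_0'+O(1/\log\Lambda),\qquad
\E[\Theta s_0]=-\E\sum_k\frac{\varphi(\zeta_k)}{\zeta_k^2}\to-\E s_0' .
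\]
Consequently
\[
\limsup_{\Lambda\to\infty}\E(\Theta+N_fs_0)^2\le N_f\big(N_f\E s_0^2-\E s_0'\big).
\]
The right side is zero by the sum rules (\ref{sr}). We form the same combination of the equations (\ref{W}) and let $\Lambda\to\infty$. The left side tends to $\E[\T F]$ by dominated convergence, and the right side to $-N_f\E[s_0F]$. \hfill$\Box$
\medskip

All constants other than $\Sigma$ have now disappeared. Equations (\ref{W}) and (\ref{T}) are a form of the Hua--Pickrell loop equations. Riabov \cite{Ri}, extending Bourgade and Huang \cite{BH}, has shown for every Dyson index that these equations determine the point process when $s$ has moments of all orders. In our case there is a short direct solution, which needs only the moments we already have.

Let $g_k\in\mathbb C^r$ be independent standard complex Gaussian vectors, independent of $\xi$. Define the Hermitian $r\times r$ matrix
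\begin{equation}
X=s_0{\bf 1}+\sum_k\frac{g_kg_k^\dagger-{\bf 1}}{\zeta_k}.
\label{X}
\end{equation}
The series converges in $L^2$, and the law of $X$ is unitarily invariant. Take $Z={\rm diag}(z_1,\dots,z_r)$ with nonzero imaginary entries, and put $\Phi=e^{\tr ZX}$. By (\ref{bd}), $F=\prod_a\xi(z_a)^{-1}$ is a test function. Gaussian integration and (\ref{had}) give
\begin{gather*}
\E[\Phi\,|\,\xi]=F,\qquad \E[X_{ab}\Phi\,|\,\xi]=\delta_{ab}\,s(z_a)F,\\
\E[X_{ab}X_{cd}\Phi\,|\,\xi]=\big(\delta_{ab}\delta_{cd}\,s(z_a)s(z_c)+\delta_{ad}\delta_{bc}\,s[z_a,z_b]\big)F .
\end{gather*}
The matrix $\E[(XZX+\Sigma^2Z-N_fX)\Phi\,|\,\xi]$ is therefore diagonal. Its entries are
\begin{multline*}
\Big(z_as(z_a)^2+\sum_bz_bs[z_a,z_b]+\Sigma^2z_a-N_fs(z_a)\Big)F\\
=z_a\big(\Theta_{z_a}F-\W_{z_a}F\big)-\big(\T F+N_fs_0F\big),
\end{multline*}
as one checks from $(z-w)s[z,w]=s(z)-s(w)$. By Lemma 2 their expectation is zero. By continuity and unitary invariance, the matrix has expectation zero for every anti-Hermitian $Z$.

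For a Hermitian matrix $A$, consider the vector field $v_A=XAX+\Sigma^2A$. We have shown that $\E[\nabla_{v_A}\Phi]=N_f\E[\tr(AX)\Phi]$ for all plane waves $\Phi$. By Fourier inversion, the law $\mu$ of $X$ satisfies
\[
{\rm div}(v_A\mu)=-N_f\tr(AX)\,\mu
\]
in the sense of distributions. Now ${\rm div}\,v_A=2r\tr AX$ and $\nabla_{v_A}\log\det(\Sigma^2+X^2)=2\tr AX$. Hence
\[
\varrho(X)=\det(\Sigma^2+X^2)^{-r-n}
\]
solves the same equation. The distribution $\mu/\varrho$ is thus annihilated by the fields $v_A$, and by unitary invariance also by the fields $i[A,X]$. In a basis where $X={\rm diag}(x_a)$, these fields multiply $A_{ab}$ by $x_ax_b+\Sigma^2$ and by $i(x_b-x_a)$. The two factors never vanish together. So the fields span every tangent space, and $\mu/\varrho$ is constant.

This holds for every $r$. The infinite matrix $X/\Sigma$ therefore has the Hua--Pickrell law with parameter $n$, whose $r\times r$ corners have density proportional to $\det(1+X^2)^{-r-n}$. We use two published facts. First, at fixed $\xi$, the law of (\ref{X}) is an ergodic unitarily invariant measure, with point configuration $\{1/\zeta_k\}$ \cite{OV}. Second, the ergodic decomposition of the Hua--Pickrell law is unique, and its point configuration is determinantal, with a kernel that becomes (\ref{K}) under $x\to1/x$ (\cite{BO}, Theorems IV and 2.1, and Section 9). Hence $\{\Sigma\zeta_k\}$ is the determinantal process with kernel (\ref{K}).

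This is true for every convergent subsequence. By Hurwitz's theorem the zeros depend continuously on $\xi$, so the point processes converge in distribution. Finally, the number ${\cal N}$ of zeros in $[-y,y]$ satisfies $2^{\cal N}\le|\xi(iy)|^2$. By (\ref{Z}) all its moments are bounded in $V$, and the correlation functions converge as well. This proves Theorem 2. \hfill$\Box$
\medskip

It remains to show that $\kappa\ne0$ for the operator (\ref{D}). If $\kappa$ were zero, the low modes would carry no color current anywhere. A count of parameters rules this out: a solution of the Dirac equation in a cube is fixed by its boundary values, while the currents impose conditions throughout the volume. Write $D_\ell=\partial_\ell D$.

\stmt{Lemma 3.}
{\it Let $D$ be given by (\ref{D}) on $\mathbb Z^3$, with $N_c\ge3$. Let $(U,\phi)$ be a gauge field and a spinor field with a translation invariant joint law. Suppose that the law of any finite set of links is absolutely continuous with respect to Haar measure. If $D\phi=0$ and $\phi^\dagger D_\ell\phi=0$ for all $\ell$, then $\phi=0$ almost surely.}

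\stmt{Proof.}
Choose one of the six coordinate directions $\hat\nu$ and call it vertical. Cut a cube of side $m$ into horizontal layers $t=1,\dots,m$. In what follows, adjoining a link or a spinor to a field of real numbers means adjoining the real and imaginary parts of its entries.

Let ${\mathbb K}_1$ be generated over $\mathbb Q(c_1,\dots,c_R)$ by the vertical links of the cube, and by the values of $\phi$ in its boundary shell of thickness $2R$. Let ${\mathbb K}_t$ be obtained by also adjoining the horizontal links of the layers below $t$. Since $c_R\ne0$, the Dirac equation at a site $x$ of layer $t$ can be solved for $\phi_{x+R\hat\nu}$. The only horizontal links that enter lie in layer $t$. By induction, $\phi$ is defined over ${\mathbb K}_t$ on all layers below $t+R$.

Put $g=N_c^2-1$. By absolute continuity, the links of the cube almost surely have transcendence degree $g$ per link over $\mathbb Q(c_1,\dots,c_R)$. The shell contributes only $O(m^2)$ numbers. Adjoin the horizontal links to ${\mathbb K}_1$ one at a time, layer by layer. Each raises the transcendence degree by at most $g$, and so all but $O(m^2)$ of them raise it by exactly $g$. We call these links regular.

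Any $k$ regular links of layer $t$ have transcendence degree $kg$ over ${\mathbb K}_t$. The variety $SU(N_c)^k$ is defined over $\mathbb Q$ and is absolutely irreducible. Hence a polynomial relation among these links with coefficients in ${\mathbb K}_t$ holds identically on $SU(N_c)^k$.

All but $O(m^2)$ sites $x$ of the cube lie farther than $3R$ from the boundary and have only regular links within distance $2R$ in their own layer. We claim that for such a site, for horizontal $\hat\mu$ and for $k=1,2$,
\begin{gather}
(\phi_x^\beta)^\dagger\gamma_\mu\,\phi_{x+k\hat\mu}^{\beta'}=0\quad\hbox{for all colors }\beta,\beta',\label{i}\\
\phi_{x+R\hat\nu}=0\quad\Longrightarrow\quad\phi_{x\pm k\hat\mu}=0 .\label{ii}
\end{gather}

To prove (\ref{i}), consider the link from $x$ to $x+\hat\mu$. In a rational basis of the Lie algebra, the vanishing of its currents is a polynomial relation over ${\mathbb K}_t$. It therefore holds for all values of the nearby horizontal links, with $\phi$ held fixed. The part of $\phi^\dagger D\phi$ that contains this link is then independent of it, and equals its Haar average, which is zero. That part is a sum over the straight segments through the link. Different segments give orthogonal functions of the links, so each term vanishes. Thus $\im(\phi_x^\dagger\gamma_\mu U\phi_{x+k\hat\mu})=0$ for all $U\in SU(N_c)$. For $N_c\ge3$ the center contains a nonreal scalar, so by Burnside's theorem the real span of $SU(N_c)$ consists of all complex matrices. This gives (\ref{i}).

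If $\phi_{x+R\hat\nu}=0$, the Dirac equation at $x$ is also a polynomial relation over ${\mathbb K}_t$. By the same orthogonality each horizontal hopping term vanishes, which is (\ref{ii}).

By translation invariance, the probability that (\ref{i}) or (\ref{ii}) fails at a given site is $O(1/m)$, and hence zero. Both statements therefore hold at all sites and for all choices of $\hat\nu$. By (\ref{ii}), the zero set of $\phi$ is invariant under the translations $\pm R\hat\nu\pm k\hat\mu$ with $k=1,2$. These generate $\mathbb Z^3$, so $\phi$ vanishes either everywhere or nowhere.

Suppose it vanishes nowhere, and let $E_x\subset\mathbb C^2$ be the span of the spinors $\phi_x^\beta$. By (\ref{i}), every $E_x$ is a line, and $E_{x+\hat\mu}=E_{x+2\hat\mu}=(\gamma_\mu E_x)^\perp$. So all $E_x$ are spanned by a single unit spinor $\chi$, with $\chi^\dagger\gamma_\mu\chi=0$ for $\mu=1,2,3$. This contradicts $\sum_\mu(\chi^\dagger\gamma_\mu\chi)^2=1$. \hfill$\Box$

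\stmt{Proof of Theorem 1.}
By Theorem 2 it suffices to exclude $\kappa=0$. Let $G(z)=(D-z/V)^{-1}$. Applied to the component $Y^{12,21}$, the argument of (\ref{key}) shows that
\[
\frac1V\sum_\ell\tr\big(D_\ell G(z)D_\ell G(w)\big)-\kappa_0-\kappa_1\big(s(z)+s(w)\big)-\kappa\,s(z)s(w)-\alpha\,s[z,w]
\]
tends to zero in mean square. Put $\rho=\im G(iy)\ge0$ and $v=\im s(iy)=V^{-1}\tr\rho$, with $y>0$. Suppose that $\kappa=0$, and take the alternating sum over $z,w=\pm iy$ in this relation and in (\ref{L1}). Up to errors that vanish in mean square,
\begin{equation}
\frac1V\sum_\ell(\tr D_\ell\rho)^2=\alpha v^2,\qquad
\frac1V\sum_\ell\tr(D_\ell\rho D_\ell\rho)=\alpha\sum_k\frac{y^2}{(\zeta_k^2+y^2)^2}.
\label{cur}
\end{equation}
The last sum is at most $v/y$. The rank of $D_\ell$ is bounded by a constant $m$, so $(\tr D_\ell\rho)^2\le m\tr(D_\ell\rho D_\ell\rho)$. If $\alpha\ne0$, every limiting function $\xi$ thus has $yv\le m$ for all $y$, and so it has at most $m$ zeros. We excluded this after (\ref{as}). Hence $\alpha=0$, and both left sides in (\ref{cur}) tend to zero.

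Set $y=1$. Given $U$, let $\phi$ be a centered complex Gaussian field with covariance $\rho$. The law of $(U,\phi)$ is translation invariant, and
\[
\E(\phi^\dagger D_\ell\phi)^2=\E\big[(\tr D_\ell\rho)^2+\tr(D_\ell\rho D_\ell\rho)\big]\to0,\qquad
\E|(D\phi)_x|^2\le\frac{2N_c}V .
\]
Also $\E|\phi_x|^2=\E v$ stays away from zero, because every limiting $\xi$ has zeros with positive probability. Let $P_x$ be the projector on the site $x$. Then
\[
\E|\phi_x|^4\le2\,\E\big|\xi(i)\tr P_xG(i)\big|^2,
\]
and the right side is bounded, by (S) for the operator $[P_x]^{ab}[P_x]^{cd}$.

Finally, fix a finite set of links and condition on all the others. The oscillation of $S$ is bounded uniformly in $V$. The factor $\det D^{N_f}$ is a nonnegative polynomial of bounded degree in the chosen links, so its maximum is at most a constant times its Haar average. The joint density of these links is therefore bounded uniformly in $V$.

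A subsequential local limit of $(U,\phi)$ satisfies all the assumptions of Lemma 3. By the two moment bounds it has $\E|\phi_x|^2>0$. This contradiction shows that $\kappa\ne0$. \hfill$\Box$
\medskip

Let us comment on the role of spectral flow, which in \cite{VZ} is tied to the parity anomaly. Read at its poles, (\ref{L1}) says that the covariance $V^{-1}\nabla\zeta_k\cdot\nabla\zeta_l$ of the level velocities is $\kappa\delta_{kl}+\alpha$. The first term is the one in Dyson's Brownian motion. The second is a common drift of all low levels through the origin, and it has no counterpart in the Gaussian model. Lemma 2 shows that this drift leaves the microscopic statistics unchanged, whatever its strength. For odd $N_f$ every level crossing reverses the sign of the weight. Then (\ref{key}) is no longer a mean square, and our method does not apply.

In summary, for even $N_f\ge4$ the conjecture of \cite{VZ} follows from the symmetry breaking hypothesis (S) in the lattice gauge theories (\ref{D}), at any coupling. For the overlap operator it follows from (S) together with $\kappa\ne0$. The averages of inverse determinants, which the partially quenched approach takes from a postulated effective theory, are then determined by the physical quarks: they are the Fourier transforms of the Hua--Pickrell laws.

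We have not shown that flavor symmetry does break, and we have not addressed the continuum limit. The case $N_f=2$ also remains open here, since (\ref{key}) uses four flavors. It would be interesting to know whether the parity anomaly by itself forces $\kappa\ne0$ for the overlap operator.

\end{document}
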